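# PROGRAMMING UNDER UNCERTAINTY: A SHORT PROOF THAT THE SOLUTION SET IS POLYHEDRAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wets [12] proved that a two-stage linear program with fixed matrices and a random right-hand side has a polyhedral set of feasible solutions. His proof rests on Weyl's theorem on finitely generated cones, which the result itself contains as a special case. We give a short proof that assumes only that a linear subspace is the solution set of finitely many linear equations. A finite list of inequalities is written down in advance, and a one-paragraph induction shows that the list suffices. No variables are eliminated and no inequalities are combined. The multi-stage result, for independent right-hand sides and convex costs, follows.

## 1. Introduction.

We consider the problem

$$
\begin{aligned}
\text{Minimize }\ & cx+E_\xi\{\min qy\}\ \text{ subject to}\\
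& Ax=b,\\
& Tx+Wy=\xi,\\
& x\ge 0,\qquad y\ge 0.
\end{aligned}\tag{1}
$$

The matrices $A$, $T$ and $W$ are fixed, of sizes $m\times n$, $\bar m\times n$ and $\bar m\times\bar n$. The random vector $\xi$ takes its values in a nonempty set $\Xi\subset\mathbb R^{\bar m}$. The decision $x$ is made before $\xi$ is known, and the recourse $y$ afterwards.

The main result of [12] says that the feasible decisions $x$ form a convex polyhedron. We prove it here without the assumptions made there that $\Xi$ is convex, that $W$ has full row rank and that (1) is solvable.

The argument of [12] has two steps. First, the cone generated by the columns of $W$ is described by finitely many inequalities; this is Weyl's theorem [13], and it is taken as known. Second, an infimum over $\Xi$ is taken in each inequality. The second step is immediate, and we keep it. The first holds the whole difficulty, because for $\Xi=\{0\}$ and $T=-I$ the result on induced constraints *is* Weyl's theorem. Proofs should therefore be compared with this step included.

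The shortest complete route known to us is Fourier–Motzkin elimination, which is applied to recourse variables in [14] and [2]. It sorts the inequalities by the sign of one coefficient, forms a new inequality from each pair of opposite signs, and recovers the eliminated variable between its greatest lower and least upper bounds. Other routes use a pivoting algorithm with a termination proof [9, Theorem 7.1], or join a proof of Farkas' lemma, such as [6], to a proof that polyhedral cones are finitely generated, such as [7]. Lemma 1 below replaces all of this by a distinction between two cases, whose only calculation is the sign of one scalar product. It starts from equations for linear subspaces, and never constructs another inequality.

The lemma has close relatives. The inductive proofs of Farkas' lemma by Gale [5] and Bartl [1] also appeal twice to the induction hypothesis, and deleting or contracting one element is a standard device for oriented matroids [3]. Conforti, Di Summa and Zambelli [4] and Kaibel [7] reach linear algebra by turning inequalities into equations. Keeping the inequalities that a new generator satisfies is part of the double description method [8]. What we contribute is an arrangement of these ideas in which neither the generators nor the separating vector is ever modified, so that separation and finiteness are proved together. The content of the lemma is classical. We have not found this proof of it in print, although so short an argument may have been noticed before.

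Section 2 contains the whole proof of the main result. Sections 3 and 4 derive the remaining conclusions of [12] on the equivalent convex program and on multi-stage problems.

## 2. The solution set.

Once $x$ is chosen and $\xi$ is observed, a recourse must satisfy

$$Wy=\xi-Tx,\qquad y\ge0. \tag{2}$$

DEFINITION. The *solution set* $K$ consists of the vectors $x\ge0$ with $Ax=b$ for which (2) has a solution for every $\xi\in\Xi$.

### 2.1. Definition and notation.

A *convex polyhedron* is the solution set, possibly empty, of finitely many weak linear inequalities. For a finite set $S$ of vectors, $\operatorname{span}S$ and $\operatorname{pos}S$ denote the sets of its linear and of its nonnegative combinations. Both equal $\{0\}$ when $S$ is empty. We write $\operatorname{pos}W=\{Wy\mid y\ge0\}$, and $ut$ for the scalar product of $u$ and $t$. We say that $u$ is *nonnegative on* $C$ if $ut\ge0$ for all $t\in C$.

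### 2.2. The polar matrix.

For each set $J$ of columns of $W$, choose finitely many equations $ut=0$ whose solution set is $\operatorname{span}J$. Let $U$ consist of all these vectors $u$ and their negatives. Then $U$ is finite and has the following property.

> (P) If $J$ is a set of columns of $W$ and $t\notin\operatorname{span}J$, then some $u\in U$ vanishes on $J$ and has $ut<0$.

LEMMA 1. *Let $U$ satisfy* (P), *let $J$ and $S$ be sets of columns of $W$, and let $C=\operatorname{span}J+\operatorname{pos}S$. If $t\notin C$, then some $u\in U$ is nonnegative on $C$ and has $ut<0$.*

*Proof.* We use induction on $|S|$, for all $J$ at once. For empty $S$ the claim is (P). Otherwise take $w\in S$ and put $C'=\operatorname{span}J+\operatorname{pos}(S\setminus\{w\})$, so that $C=C'+\mathbb R_+w$. The induction hypothesis applies to $C'$, and also to $C'+\mathbb Rw$, which is obtained by adding $w$ to $J$.

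If $t\notin C'+\mathbb Rw$, apply it to that cone, which contains $C$.

Otherwise $t+\lambda w\in C'$ for some $\lambda$, and $\lambda>0$ because $t\notin C$. Since $t\notin C'$, some $u\in U$ is nonnegative on $C'$ and has $ut<0$. Then $\lambda\,uw\ge-ut>0$, so $u$ is nonnegative on $C$. ∎

Let $W^*$ be the matrix whose rows are the vectors $u\in U$ with $uW\ge0$. These are nonnegative on $\operatorname{pos}W$. Lemma 1, with $J$ empty and $S$ the set of all columns, therefore gives

$$\operatorname{pos}W=\{t\mid W^*t\ge0\}. \tag{3}$$

A matrix with no rows imposes no condition. In [12], a matrix that satisfies (3) with the fewest possible rows is called a *polar matrix* of $W$. By (3), one exists.

### 2.3. Fixed constraints.

The set $K_1=\{x\mid Ax=b,\ x\ge0\}$ is a convex polyhedron by definition.

### 2.4. Induced constraints.

Let

$$K_2=\{x\mid \xi-Tx\in\operatorname{pos}W\ \text{ for all }\xi\in\Xi\}.$$

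THEOREM 1. *For any matrices $T$, $W$ and any nonempty $\Xi\subset\mathbb R^{\bar m}$, the set $K_2$ is a convex polyhedron. More precisely, let $W^*$ be the matrix just constructed, or a polar matrix, or any other matrix satisfying* (3). *Then*

$$K_2=\{x\mid W^*Tx\le\alpha^*\},\qquad\text{where}\quad\alpha_i^*=\inf_{\xi\in\Xi}W_i^*\xi .$$

*If some $\alpha_i^*$ is $-\infty$, this set is empty.*

*Proof.* By (3), $x\in K_2$ if and only if $W_i^*Tx\le W_i^*\xi$ for every row $i$ and every $\xi\in\Xi$. For each $i$, this says that $W_i^*Tx\le\alpha_i^*$. ∎

### 2.5. The solution set.

PROPOSITION 1. *The solution set $K$ of* (1) *is a convex polyhedron.*

*Proof.* $K=K_1\cap K_2$. ∎

This completes the proof of the main result. If (2) is required to be solvable only almost surely, the same proof applies with essential infima, since $W^*$ has finitely many rows.

## 3. The equivalent convex program.

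Let $Q(x)$ be the expected cost of the recourse. By Theorem 1, problem (1) becomes

$$
\begin{aligned}
\text{Minimize }\ & cx+Q(x)\ \text{ subject to}\\
& Ax=b,\qquad W^*Tx\le\alpha^*,\qquad x\ge0.
\end{aligned}\tag{4}
$$

When $W$ has full row rank, as in [12], a suitable choice of $U$ makes our $W^*$ a polar matrix without further pruning.

PROPOSITION 2. *Suppose that $W$ has rank $\bar m$. Let $U$ consist of the two unit normals of each hyperplane that is the linear span of some columns of $W$. Then $U$ satisfies* (P), *and the resulting $W^*$ is a polar matrix with at most $\binom{\bar n}{\bar m-1}$ rows.*

*Proof.* Let $t\notin\operatorname{span}J$. Choose a basis of $\operatorname{span}J$ from $J$, and extend it by further columns to a basis of $\mathbb R^{\bar m}$. The coordinate of $t$ along some added column is nonzero. The other basis vectors span a hyperplane that contains $J$ but not $t$, which proves (P). Each hyperplane in question is spanned by $\bar m-1$ columns, and it contributes at most one row because $uW\ne0$ for $u\neq0$. This proves the bound.

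Now suppose $\operatorname{pos}W=\{t\mid Vt\ge0\}$. Let $u$ be a row of $W^*$, let $J$ be a set of columns spanning its hyperplane, and let $p$ be their sum. For $\varepsilon>0$ we have $u(p-\varepsilon u)<0$, so $p-\varepsilon u$ violates some row $v$ of $V$. Since $Vp\ge0$, for small $\varepsilon$ that row must have $vp=0$ and $vu>0$. As $v$ is nonnegative on every column, it vanishes on $J$, and so is a positive multiple of $u$. Hence $V$ has at least as many rows as $W^*$. ∎

The convexity of $Q$ is known [10], [11]. We include the usual argument, in a form that allows infinite values. Write $a_\lambda=(1-\lambda)a_0+\lambda a_1$ for $0<\lambda<1$. A function $f$ with values in $[-\infty,+\infty]$ is *convex* if $f(x_0)<r_0$ and $f(x_1)<r_1$, with $r_0,r_1$ real, imply $f(x_\lambda)<r_\lambda$. We take $Ef$ to be the infimum of $Eg$ over integrable $g$ with $g\ge f$ almost surely. This agrees with the ordinary expectation whenever the latter is defined. As usual, $\inf\emptyset=+\infty$.

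LEMMA 2. *Let $h$ be a convex function on a convex set $D\subset\mathbb R^{\bar n}$, and let*

$$\varphi(x,\xi)=\inf\{h(y)\mid y\in D,\ Tx+Wy=\xi\}.$$

*Then $Q(x)=E_\xi\,\varphi(x,\xi)$ is convex.*

*Proof.* If $\varphi(x_i,\xi)<r_i$ for $i=0,1$, choose $y_i$ admissible for $x_i$ with $h(y_i)<r_i$. Then $y_\lambda$ is admissible for $x_\lambda$ and $h(y_\lambda)<r_\lambda$. Thus $\varphi(\cdot,\xi)$ is convex.

If $Q(x_i)<r_i$ for $i=0,1$, choose integrable $g_i$ with $g_i\ge\varphi(x_i,\cdot)$ almost surely and $Eg_i<r_i$. By convexity, $\varphi(x_\lambda,\cdot)\le g_\lambda$ almost surely. Hence $Q(x_\lambda)\le Eg_\lambda<r_\lambda$. ∎

Taking $h(y)=qy$ and $D=\mathbb R^{\bar n}_+$ shows that (4) is a convex program with linear constraints.

## 4. Multi-stage linear program under uncertainty.

We first let the recourse range over an arbitrary polyhedron. Since Theorem 1 puts no condition on $W$, and none on $\Xi$ beyond being nonempty, this case reduces to it directly.

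PROPOSITION 3. *If $D$ is a convex polyhedron, so is*

$$\{x\mid \text{for every }\xi\in\Xi\text{ there is }y\in D\text{ with }Tx+Wy=\xi\}.$$

*Proof.* Write $D=\{y\mid By\ge d\}$ and $y=y'-y''$. The conditions on $y$ become

$$
\begin{pmatrix}T\\0\end{pmatrix}x+
\begin{pmatrix}W&-W&0\\B&-B&-I\end{pmatrix}
\begin{pmatrix}y'\\y''\\s\end{pmatrix}
=\begin{pmatrix}\xi\\d\end{pmatrix},\qquad y',y'',s\ge0.
$$

Apply Theorem 1 with the set of outcomes $\Xi\times\{d\}$. ∎

Now consider the $N$-stage problem

$$
\begin{aligned}
\text{Minimize }\ & c^1(x^1)+E_{\xi^2}\{\min c^2(x^2)+\cdots+E_{\xi^N}\{\min c^N(x^N)\}\cdots\}\ \text{ subject to}\\
& A_{11}x^1=b,\\
& A_{k,k-1}x^{k-1}+A_{kk}x^k=\xi^k,\qquad k=2,\dots,N,\\
& x^1\ge0,\ \dots,\ x^N\ge0.
\end{aligned}\tag{5}
$$

The matrices are fixed, the $c^k$ are real-valued convex functions, and the $\xi^k$ are independent random vectors with nonempty sets of outcomes $\Xi^k$. The decision $x^k$ is made after $\xi^2,\dots,\xi^k$ have been observed.

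By independence, the set $D^k$ of decisions at stage $k$ that can always be continued, and their expected future cost $Q_k$, do not depend on earlier observations. They are given by $D^N=\{x\mid x\ge0\}$, $Q_N=0$, and

$$D^{k-1}=\{x\ge0\mid\text{for every }\xi\in\Xi^k\text{ there is }y\in D^k\text{ with }A_{k,k-1}x+A_{kk}y=\xi\},$$

$$Q_{k-1}(x)=E_{\xi^k}\inf\{c^k(y)+Q_k(y)\mid y\in D^k,\ A_{k,k-1}x+A_{kk}y=\xi^k\}.$$

Thus (5) is the problem of minimizing $c^1(x)+Q_1(x)$ subject to $A_{11}x=b$ and $x\in D^1$.

PROPOSITION 4. *Under the assumptions stated after* (5), *the equivalent program in $x^1$ minimizes a convex, possibly extended-real-valued, function subject to finitely many linear constraints.*

*Proof.* The set $D^N$ is a convex polyhedron and $Q_N$ is convex. If this holds at stage $k$, it holds at stage $k-1$, by Proposition 3 and by Lemma 2 with $h=c^k+Q_k$. Hence it holds at stage 1. ∎
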